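\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,hcentering]{geometry}
\usepackage{amsthm,mathtools,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\nd}{\mathsf{d\mkern-1.0mu{l}}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathbf e}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Error Accumulation in Scenario Trees}\\ When Sampling Beats Quantization}
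\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scenario tree is grown by replacing the conditional distribution at each node by a measure with $n$ atoms, usually an optimal quantization or a random sample. The standard bound on the nested distance adds up the resulting errors over the $T$ stages. We ask whether the errors really add up, and whether they do so in the same way for both constructions.

They do not. For non-expanding processes in $\R^m$ and the nested distance of order $r\in[1,2]$ we determine the worst-case error per stage, jointly in $T$ and $n$. It is of order $T^{1/r}n^{-1/m}$ for the best tree, and the random tree attains this order if $m>2r$. For the quantized tree the order is $Tn^{-1/m}$ if $r<2$ and $T^{(m+1)/(m+2)}n^{-1/m}$ if $r=2$. We also find the order for the random tree if $m\le 2r$, up to a logarithm if $m=2r$. Consequently, for $r>1$, the branching number required by sampling grows with a smaller power of the horizon than that required by optimal quantization if and only if $m\ge3$.
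\end{abstract}

\noindent\textbf{Classification:} 90C15, 49Q22, 60B10, 65C05

\section{Introduction and Mathematical Setting}
Multistage stochastic programs, which go back to \citet{Dantzig}, are commonly solved on scenario trees. The nested distance $\nd_r$ of \citet{Pflug09} measures what is lost when a process $P$ is exchanged for a tree $\tilde P$. For convex programs with Lipschitz costs it bounds the change of the optimal value \citep{PP12}.

Trees are built node by node, so one has to pass from the errors at the nodes to the error of the whole tree. The standard tool originates with \citet{MP07}. In the form given by \citet[Theorem~1.6]{PP26} it reads
\begin{equation}\label{eq:linear}
\nd_r(P,\tilde P)\le\sum_{t=1}^T\varepsilon_tK_t,\qquad K_t=\prod_{j>t}\kappa_j,
\end{equation}
where $\varepsilon_t$ bounds the Wasserstein errors at stage $t$ and the $\kappa_j$ are expansion coefficients of the process. Pflug and Pichler use~\eqref{eq:linear} to compare two constructions, the \emph{quantized tree} and the \emph{random tree}, and they recommend sampling for stages of dimension larger than two.

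The bound~\eqref{eq:linear} sees a construction only through the size of its local errors, and at every node optimal quantization makes this error as small as possible. An advantage of sampling at equal branching must therefore come from somewhere else. This leads to the question of the present paper: \emph{how do the local errors of the two constructions accumulate, and can the random tree be the better one?}

We show that the errors of the random tree add in $\ell^r$ rather than in $\ell^1$, and that no tree does better in the worst case. The errors of optimal quantization are smaller at each node, but they can be systematic. They add linearly for $r<2$, and with the power $(m+1)/(m+2)$ of the horizon for $r=2$. Theorem~\ref{thm:main} collects the upper and lower bounds.

To our knowledge, the sharp dependence on the horizon was not known for either construction or for the best tree. The estimates of \citet{BBBW} concern a fixed horizon, and the perturbation bounds of \citet{RS18} for Markov chains are linear sums like~\eqref{eq:linear}. \citet{HY26} analyze conditional sampling for diffusions, in a relaxed adapted distance and on a logarithmic scale in the number of scenarios. Addition of errors in quadrature is known in other settings. \citet{PS18} prove it for quantization schemes for backward equations and filters, and \citet[Proposition~5.10]{SSM26} for unbiased rounding of iterated function systems. An empirical measure, however, is in general neither a conditional expectation nor an unbiased rounding of the kernel. We use instead that the empirical transport cost between two different measures converges faster than the triangle inequality suggests. This was found by \citet{Chizat} and extended by \citet{MNW} and \citet{HSM}.
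\bigskip

The rest of this section fixes the setting and states the main result. Section~\ref{sec:random} treats random trees and Section~\ref{sec:quant} quantized trees. Section~\ref{sec:all} gives the lower bound for arbitrary trees.

\subsection{Scenario trees and the nested distance}
Throughout, $r\in[1,2]$, $|\cdot|$ is the Euclidean norm, $\e_i$ is the $i$-th unit vector, $B(y,s)$ is a closed ball and $w_r$ is the Wasserstein distance of order $r$. A process $P$ is given by Borel kernels $P_t(\cdot\mid\xi_{:t-1})$ on $\R^{m_t}$, $t=1,\dots,T$, with finite $r$-th moments. They are defined for all histories $\xi_{:t-1}=(\xi_1,\dots,\xi_{t-1})$. Paths are compared by
\[ d(\xi,\tilde\xi)=\sum_{t=1}^T|\xi_t-\tilde\xi_t|. \]
A coupling $\pi$ of $P$ and $\tilde P$ is \emph{nested} if, for each $t$, the conditional law of $(\xi_t,\tilde\xi_t)$ given both histories couples $P_t(\cdot\mid\xi_{:t-1})$ and $\tilde P_t(\cdot\mid\tilde\xi_{:t-1})$. Under a nested coupling, the conditional law of the future of either process depends on its own history only. The \emph{nested distance} is
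\[ \nd_r(P,\tilde P)=\inf_{\pi\text{ nested}}\Bigl(\int d^r\,\dd\pi\Bigr)^{1/r}. \]

A \emph{tree} with branching $(n_1,\dots,n_T)$ is a process $\tilde P$ whose kernels at stage $t$ have at most $n_t$ atoms. Its \emph{nodes} are the histories of positive probability. Following \citet{PP26}, we consider two ways to choose the kernel at a node $\tilde\xi_{:t-1}$ from $\nu=P_t(\cdot\mid\tilde\xi_{:t-1})$.
\begin{itemize}
\item The \emph{quantized tree} takes a minimizer of $w_r(\nu,\cdot)$ among the probability measures with at most $n_t$ atoms. Minimizers exist, see \citet{GL}.
\item The \emph{random tree} takes the empirical measure of $n_t$ independent draws from $\nu$, made afresh at every node. Coinciding draws form one node.
\end{itemize}

\subsection{Smooth stage costs}
As in \citet{PP26}, expansion is measured by stage-wise costs that need not be metrics. We ask in addition that these costs satisfy a one-sided Taylor estimate.

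\begin{definition}[Smooth cost]
A function $D\colon\R^m\times\R^m\to[0,\infty)$ is \emph{$A$-smooth} if it is $A$-Lipschitz in each argument and for all $x,y$ there is $p\in\R^m$ with
\begin{equation}\label{eq:smooth}
D(x,y+h)^r\le D(x,y)^r+\langle p,h\rangle+A|h|^r\qquad\text{for all }h\in\R^m.
\end{equation}
We write $W(\mu,\nu)=\bigl(\inf_\pi\int D^r\dd\pi\bigr)^{1/r}$, where $\pi$ ranges over the couplings of $\mu$ and $\nu$.
\end{definition}
We always take the admissible vector $p=p(x,y)$ of least norm. It is a Borel function and satisfies
\begin{equation}\label{eq:p}
|p(x,y)|\le rA\,D(x,y)^{r-1}.
\end{equation}
Indeed, $p=0$ is admissible for $r=1$. For $r>1$, insert $h=-\tau p$ in~\eqref{eq:smooth}, use the Lipschitz property and let $\tau\downarrow0$.

\begin{definition}[Regular process]\label{def:regular}
The process $P$ is \emph{regular} with constants $A$, $\Lambda$, $\kappa_1,\dots,\kappa_T$ if there are continuous functions $D_t(\xi_{:t},\tilde\xi_{:t})\ge0$ with $D_0=0$ and $d\le\Lambda D_T$ such that, for all $t$ and all histories $\xi_{:t-1}$, $\tilde\xi_{:t-1}$,
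\begin{enumerate}
\item[(i)] $D_t$ is $A$-smooth as a function of $(\xi_t,\tilde\xi_t)$, and
\item[(ii)] the transport cost $W$ for this function satisfies
\[ \mathcal W_t\coloneqq W\bigl(P_t(\cdot\mid\xi_{:t-1}),P_t(\cdot\mid\tilde\xi_{:t-1})\bigr)\le\kappa_t\,D_{t-1}(\xi_{:t-1},\tilde\xi_{:t-1}). \]
\end{enumerate}
Fix $m\ge1$ and $A\ge4$. The class $\mathcal P_T$ of \emph{non-expanding processes} consists of the regular processes with $m_t=m$, $\kappa_t=1$ and $\Lambda=T$ for which every kernel is supported in some translate of $[0,1]^m$.
\end{definition}

\begin{remark}[Examples]\label{rem:examples}
In a Euclidean space, $|v+h|^r\le|v|^r+r|v|^{r-2}\langle v,h\rangle+2|h|^r$, where the middle term is $0$ for $v=0$. Hence $D$ is $4$-smooth if $D^r$ is a nonnegative constant plus at most two terms $|b+Lx-L'y|^r$ with linear maps $L,L'$ of norm at most one.

Suppose that the kernels are supported in unit cubes and that
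\[ w_r\bigl(P_t(\cdot\mid\xi_{:t-1}),P_t(\cdot\mid\tilde\xi_{:t-1})\bigr)\le\sum_{s<t}\alpha_{t-s}|\xi_s-\tilde\xi_s|,\qquad \alpha_i\ge0,\quad\sum_i\alpha_i\le1. \]
Then $P\in\mathcal P_T$. To see this, put $D_t^r=\frac1T\sum_{s=1}^Tv_s$, where $v_s=|\xi_s-\tilde\xi_s|^r$ for $s\le t$ and $v_s=\sum_{j<s}\alpha_{s-j}v_j$ for $s>t$. The coefficient of $v_t$ in each $v_s$ is at most one, which gives~(i). Jensen's inequality gives~(ii) and $d\le TD_T$. In particular, $\mathcal P_T$ contains the Markov chains with such supports and with $1$-Lipschitz kernels, random walks among them. For these chains
\begin{equation}\label{eq:markov}
D_t^r=\Sigma_t+\Bigl(1-\frac tT\Bigr)|\xi_t-\tilde\xi_t|^r,\qquad\Sigma_t\coloneqq\frac1T\sum_{s\le t}|\xi_s-\tilde\xi_s|^r.
\end{equation}
No smoothness of the kernels is involved.
\end{remark}

\subsection{The dependence on the horizon}
Consider trees with branching $(n,\dots,n)$ and the worst-case errors per stage
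\begin{gather*}
\mathcal E^{\mathrm{opt}}=\sup_{P\in\mathcal P_T}\inf_{\tilde P}\frac{\nd_r(P,\tilde P)}T,\qquad
\mathcal E^{\mathrm{quant}}=\sup_{P\in\mathcal P_T}\frac{\nd_r(P,\tilde P^{\mathrm{quant}})}T,\\
\mathcal E^{\mathrm{rand}}=\sup_{P\in\mathcal P_T}\frac{\bigl(\E\nd_r(P,\tilde P^{\mathrm{rand}})^r\bigr)^{1/r}}T.
\end{gather*}
Ties between optimal quantizations may be broken in any way. We write $a\approx b$ if the ratio of $\min\{1,a\}$ and $\min\{1,b\}$ lies between two positive constants that depend only on $m$, $r$ and $A$. Unless stated otherwise, $c$ and $C$ denote such constants.

\begin{theorem}[Sharp accumulation of errors]\label{thm:main}
Let $r\in[1,2]$ and $m\ge1$. Uniformly in $T\ge4$ and $n\ge2^m$,
\begin{align*}
\mathcal E^{\mathrm{opt}}&\approx T^{1/r}\,n^{-1/m},\\
\mathcal E^{\mathrm{rand}}&\approx T^{1/r}\,n^{-1/\max\{m,2r\}},\\
\mathcal E^{\mathrm{quant}}&\approx T^{\gamma}\,n^{-1/m},\qquad
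\gamma=\begin{cases}1&\text{if }r<2,\\ \frac{m+1}{m+2}&\text{if }r=2.\end{cases}
\end{align*}
In the case $m=2r$, the upper bound for $\mathcal E^{\mathrm{rand}}$ has an additional factor $(\log n)^{1/r}$.
\end{theorem}
The proof is completed in Section~\ref{sec:all}. Solving for $n$ gives the branching numbers.

\begin{corollary}[Branching numbers]\label{cor:branching}
Let $0<\delta\le c$. The least branching number $n\ge 2^m$ that guarantees an error of at most $\delta$ per stage is of order
\[ n^{\mathrm{opt}}\asymp T^{m/r}\delta^{-m},\qquad n^{\mathrm{rand}}\asymp(T\delta^{-r})^{\max\{2,m/r\}},\qquad n^{\mathrm{quant}}\asymp T^{\gamma m}\delta^{-m}, \]
up to logarithmic factors in $n^{\mathrm{rand}}$ if $m=2r$. For $1<r\le2$ and fixed $\delta$, the ratio $n^{\mathrm{rand}}/n^{\mathrm{quant}}$ tends to zero as $T\to\infty$ if and only if $m\ge3$.
\end{corollary}
For $r=2$ the exponents of $T$ are as follows, whereas~\eqref{eq:linear} yields the exponent $m$ at best.
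\[
\begin{array}{l|cccccc}
m&1&2&3&4&5&6\\\hline
\text{best tree}&1/2&1&3/2&2&5/2&3\\
\text{random tree}&2&2&2&2&5/2&3\\
\text{quantized tree}&2/3&3/2&12/5&10/3&30/7&21/4
\end{array}
\]
The number of scenarios is up to $n^T$, so each saving in the branching number is raised to the power $T$.

\begin{remark}[Fixed horizon]
\citet[Remark~2.5]{PP26} also arrive at the threshold $m>2$, from a dimension-free scenario count of order $\delta^{-2T}$, up to logarithms, for the random tree. That count uses only the first of the two sample-size conditions in their Theorem~2.2. It cannot hold as $\delta\to0$ for $m>2$ and a process with a density: the nested distance dominates the Wasserstein distance of the path laws, so by Zador's theorem \citep[Theorem~6.2]{GL} every tree needs at least of order $\delta^{-mT}$ scenarios. By Corollary~\ref{cor:branching} the threshold is nevertheless correct for $r>1$, once it is read as a statement about the horizon.
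\end{remark}

\subsection{From one stage to all stages}
For a history $\xi_{:t-1}$ and a node $\tilde\xi_{:t-1}$, put
\[ \tilde{\mathcal W}_t\coloneqq W\bigl(P_t(\cdot\mid\xi_{:t-1}),\tilde P_t(\cdot\mid\tilde\xi_{:t-1})\bigr), \]
with the same cost as in Definition~\ref{def:regular}. The next lemma is the gluing argument behind~\eqref{eq:linear}, applied to $r$-th powers.

\begin{lemma}\label{lem:recursion}
Let $P$ be regular, and suppose that there are constants $a_t,b_t\ge0$ with
\begin{equation}\label{eq:onestep}
\tilde{\mathcal W}_t^r\le(1+a_t)\,\mathcal W_t^r+b_t
\end{equation}
for all histories and nodes. For the random tree it suffices that~\eqref{eq:onestep} holds in expectation over the draws at the node. Then
\[ \E\nd_r(P,\tilde P)^r\le\Lambda^r\sum_{t=1}^Tb_t\prod_{j>t}(1+a_j)\kappa_j^r. \]
In particular, if $P\in\mathcal P_T$, $a_t\le C/T$ and $b_t\le C\delta^r/T$, then $\E\nd_r(P,\tilde P)^r\le Ce^C(T\delta)^r$.
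\end{lemma}
\begin{proof}
Select optimal couplings for $\tilde{\mathcal W}_t$ measurably in the histories and in the draws at the node \citep[Corollary~5.22]{Villani}. Their composition is a nested coupling $\pi$, and $I_t\coloneqq\int D_t^r\dd\pi=\int\tilde{\mathcal W}_t^r\dd\pi$. The law of $(\xi_{:t-1},\tilde\xi_{:t-1})$ under $\pi$ depends only on the draws before stage $t$. Hence $\E I_t\le(1+a_t)\kappa_t^r\E I_{t-1}+b_t$. Iterate from $I_0=0$ and use $\nd_r^r\le\Lambda^rI_T$.
\end{proof}

The upper bound for the best tree follows by unbiased rounding. This classical device underlies the Edmundson--Madansky bounds (cf.\ \citealp{BW86}) and the dual quantization of \citet{PW12}.

\begin{proposition}\label{prop:round}
If $n\ge2^m$, then $\mathcal E^{\mathrm{opt}}\le CT^{1/r}n^{-1/m}$.
\end{proposition}
\begin{proof}
At each node, cover the cube supporting $\nu$ by the regular grid with $\lfloor n^{1/m}\rfloor^m$ points that includes its corners. The mesh is at most $3n^{-1/m}$. Round each coordinate of $Y\sim\nu$ at random to a neighboring grid value, so that the result $\hat Y$ has conditional mean $Y$. Let the law of $\hat Y$ be the kernel of the tree. If $(X,Y)$ is optimal for $\mathcal W_t$ and the rounding uses independent randomness, the linear term in~\eqref{eq:smooth} with $h=\hat Y-Y$ has mean zero. Thus~\eqref{eq:onestep} holds with $a_t=0$ and $b_t=Cn^{-r/m}$.
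\end{proof}

\section{Random trees}\label{sec:random}
The upper bound for random trees holds for all regular processes under a moment condition. Put
\[ \beta_m(n)=\begin{cases}n^{-r/m}&\text{if }m>2r,\\ n^{-1/2}\log(en)&\text{if }m=2r,\\ n^{-1/2}&\text{if }m<2r.\end{cases} \]
This is the usual bound for $\E w_r(\nu,\nu_n)^r$, where $\nu_n$ is the empirical measure of $n$ draws from $\nu$ \citep{FG}. It thus plays the role of $\varepsilon_t^r$ in~\eqref{eq:linear}.

\begin{theorem}[Sampling errors add in $\ell^r$]\label{thm:random}
Let $P$ be regular. Suppose that for some $q>2r$ all kernels have a central absolute moment of order $q$ bounded by $M$. With $\beta_t\coloneqq\beta_{m_t}(n_t)$, the random tree satisfies
\[ \E\nd_r(P,\tilde P)^r\le C\Lambda^r\sum_{t=1}^T\beta_t\,K_t^r\prod_{j>t}(1+C\beta_j). \]
The constant $C$ depends only on $r$, $q$, $M$, $A$ and $\max_tm_t$.
\end{theorem}

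\begin{remark}[Error budget]
Let $\Lambda=1$, $\kappa_t\ge1$, $m_t>2r$, $\delta\le1$ and $\bar m=\sum_tm_t$. The choice
\[ n_t=\bigl\lceil(\bar m/m_t)^{m_t/r}(K_t/\delta)^{m_t}\bigr\rceil \]
gives $\sum_t\beta_t\le\sum_t\beta_tK_t^r\le\delta^r$, and so $\E\nd_r^r\le C\delta^r$. The allocation derived from~\eqref{eq:linear} in \citet[Proposition~1.13]{PP26} has $(\bar m/m_t)^{m_t}$ in place of $(\bar m/m_t)^{m_t/r}$.
\end{remark}

\subsection{The error at one node}
We use two known facts about covering numbers $\mathcal N(\epsilon)$ in the uniform norm, for $0<\epsilon\le1$.
\begin{itemize}
\item The convex functions on $[-1,1]^m$ with a given bound on their values and Lipschitz constants satisfy $\log\mathcal N(\epsilon)\le C\epsilon^{-m/2}$ \citep{Bronshtein}.
\item If a class of functions is bounded by one and $\log\mathcal N(\epsilon)\le C\epsilon^{-m/r}$, then Dudley's entropy integral gives $\E\sup_\varphi|\int\varphi\,\dd(\nu_n-\nu)|\le C\beta_m(n)$ for every $\nu$. See the proof of Theorem~2.2 in \citet{HSM}.
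\end{itemize}
The following lemma adapts the duality argument of \citet{Chizat} and \citet{HSM} to the one-sided condition~\eqref{eq:smooth}. Unbounded supports are split into shells, as in \citet{FG} and \citet{SH}. What we need is that the coefficient of $W^r$ tends to one and that all constants are uniform in the histories.

\begin{lemma}\label{lem:sample}
Let $D$ be $A$-smooth and $W=W(\mu,\nu)$.
\begin{enumerate}
\item[(a)] Let $\mu$ and $\nu$ be supported in balls of radius $R\ge1$, and let $D\le\bar D$ on the product of these balls. Then
\[ W(\mu,\nu_n)^r\le W^r+CR\,(R+\bar D)^{r-1}\,\Gamma. \]
Here $\Gamma\ge0$ is a function of the draws that depends neither on $\mu$ nor on $D$. It changes by at most $2/n$ when one draw is replaced, and $\E\Gamma\le C\beta_m(n)$.
\item[(b)] Let $\mu$ and $\nu$ have central absolute moments of order $q>2r$ bounded by $M$. Then, with $C$ depending also on $q$ and $M$,
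\[ \E W(\mu,\nu_n)^r\le W^r+C\beta_m(n)\,(1+W^r). \]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\mathcal F$ be the class of $1$-Lipschitz functions $\varphi$ on $B=B(0,1)$ with $\varphi(0)=0$ such that for each $y\in B$ there is $p_y$ with $|p_y|\le1$ and
\[ \varphi(z)\le\varphi(y)+\langle p_y,z-y\rangle+|z-y|^r\qquad(z\in B). \]
For $0<\sigma\le1$ we have $|h|^r\le\sigma^r+\sigma^{r-2}|h|^2$. Therefore
\[ \varphi_\sigma(z)\coloneqq\inf_{y\in B}\bigl\{\varphi(y)+\langle p_y,z-y\rangle+\sigma^{r-2}|z-y|^2\bigr\} \]
satisfies $\varphi-\sigma^r\le\varphi_\sigma\le\varphi$ on $B$. The function $|z|^2-\sigma^{2-r}\varphi_\sigma(z)$ is a supremum of affine functions with slopes and intercepts bounded by $3$. Such functions have a $\sigma^2$-net of log-cardinality at most $C\sigma^{-m}$, and this gives a $2\sigma^r$-net of $\mathcal F$. So $\log\mathcal N(\epsilon)\le C\epsilon^{-m/r}$ for $\mathcal F$.

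Let the two balls be $B(a,R)$ and $B(b,R)$, and put
\[ \Gamma=\sup_{\varphi\in\mathcal F}\Bigl|\int\varphi\Bigl(\frac{y-b}R\Bigr)(\nu_n-\nu)(\dd y)\Bigr|. \]
This variable has the stated properties. By Kantorovich duality \citep[Theorem~5.10]{Villani} there is a continuous function $\psi$ such that, with $\phi(y)=\min_{x\in B(a,R)}\{D(x,y)^r-\psi(x)\}$,
\[ W(\mu,\nu_n)^r=\int\psi\,\dd\mu+\int\phi\,\dd\nu_n\le W^r+\int\phi\,\dd(\nu_n-\nu). \]
On $B(b,R)$ the function $\phi$ is Lipschitz with constant $rA\bar D^{r-1}$. As a minimum it inherits~\eqref{eq:smooth}, with $|p|\le rA\bar D^{r-1}$ by~\eqref{eq:p}. Hence $z\mapsto\phi(b+Rz)-\phi(b)$, divided by $rAR(R+\bar D)^{r-1}$, belongs to $\mathcal F$. This proves~(a).

(b) Let $a,b$ be the means of $\mu,\nu$, and let $(X,Y)$ be an optimal coupling. The Lipschitz property gives $D(a,b)\le W+C$. With $\ell_j\coloneqq(1+W^r)2^{jr}$ it follows that $D^r\le C(\ell_j+\ell_k)$ on $B(a,2^j)\times B(b,2^k)$. For $j\ge0$ consider the event
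\[ 2^{j-1}<\max\{1,|X-a|,|Y-b|\}\le2^j. \]
Let $\lambda_j\le C2^{-jq}$ be its probability, and let $\mu^j,\nu^j$ be the conditional laws of $X,Y$. Then $\sum_j\lambda_jW(\mu^j,\nu^j)^r\le W^r$.

Realize the draws as the second components of $n$ independent copies of $(X,Y)$, of which $N_j$ fall in the $j$-th event. Then $\nu_n=\sum_j(N_j/n)\hat\nu^j$ where, given the counts, $\hat\nu^j$ is an empirical measure of $N_j$ draws from $\nu^j$. Transport the mass $\min\{\lambda_j,N_j/n\}$ optimally from $\mu^j$ to $\hat\nu^j$, and couple what is left arbitrarily. By~(a), and with $0\cdot\beta_m(0)=0$,
\[ \E W(\mu,\nu_n)^r\le W^r+C\sum_j\ell_j\E\Bigl[\frac{N_j}n\beta_m(N_j)+\Bigl|\frac{N_j}n-\lambda_j\Bigr|\Bigr]. \]
Since $\sqrt N\beta_m(N)\ge1$ is nondecreasing, $(N_j/n)\beta_m(N_j)\le\sqrt{N_j/n}\,\beta_m(n)$, and the expectation is at most $2\sqrt{\lambda_j}\,\beta_m(n)$. Finally, $\sum_j2^{jr}\sqrt{\lambda_j}\le C$ because $q>2r$.
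\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By Lemma~\ref{lem:sample}(b), Lemma~\ref{lem:recursion} applies with $a_t=b_t=C\beta_t$.
\end{proof}

\subsection{Confidence bound}
The nested distance averages over the nodes. A guarantee with high probability therefore needs no union bound, and the number of nodes does not enter.

\begin{corollary}\label{cor:confidence}
Let $P\in\mathcal P_T$ and $\eta\in(0,1)$. If
$T\bigl(\beta_m(n)+\sqrt{\log(1/\eta)/n}\bigr)\le\delta^r\le1$,
then the random tree satisfies $\mathbb P\bigl(\nd_r(P,\tilde P)>CT\delta\bigr)\le\eta$.
\end{corollary}
\begin{proof}
At a node $v$, Lemma~\ref{lem:sample}(a) applies with $R=\sqrt m$ and $\bar D=\mathcal W_t+4AR$. It gives $\tilde{\mathcal W}_t^r\le D_{t-1}^r+C(1+D_{t-1})^{r-1}\Gamma_v$. Put $G_t^2=\sum_v\tilde P(v)\Gamma_v^2$, summed over the nodes at stage $t-1$. With $I_t$ as in Lemma~\ref{lem:recursion}, H\"older's inequality yields $1+I_t\le(1+I_{t-1})(1+CG_t)$. Thus $I_T\le\exp(C\sum_tG_t)-1$.

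Let $k=\max\{2,\log(1/\eta)\}$. Conditionally on the earlier draws, the bounded differences inequality gives $\|\Gamma_v\|_{L^k}\le C(\beta_m(n)+\sqrt{k/n})$. By Jensen's inequality $G_t$ obeys the same bound, so $\|\sum_tG_t\|_{L^k}\le C\delta^r$. By Markov's inequality, $\sum_tG_t\le eC\delta^r$ outside an event of probability at most $e^{-k}\le\eta$. There $I_T\le C\delta^r$.
\end{proof}

\subsection{Sharpness in low dimensions}
For $m\le2r$ the dominant error comes from the sampled probabilities rather than from the sampled locations.

\begin{proposition}\label{prop:low}
If $T\ge2$, then $\mathcal E^{\mathrm{rand}}\ge c\min\{1,Tn^{-1/2}\}^{1/r}$.
\end{proposition}
\begin{proof}
Let $k=\lfloor\min\{T/2,\sqrt n\}\rfloor$. Let $P$ be the random walk on the first axis that makes $k$ fair steps $\pm\frac12$ and then stays where it is. Then $P\in\mathcal P_T$, and $d\ge\frac T2|\xi_k-\tilde\xi_k|$ under every coupling. It suffices to bound the $L^r$-norm of $\xi_k-\tilde\xi_k$ from below by $c(k/\sqrt n)^{1/r}$.

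There are finitely many possible trees. Fix an optimal nested coupling for each, and work under the joint law of the tree and the two paths. Let $b_t$ be the mean increment of the tree at the node $\tilde\xi_{:t-1}$. Since the draws at each node are fresh, $b_1,\dots,b_k$ are independent, and each is an average of $n$ fair steps. So $\E b_t=0$, $\E b_t^2=1/(4n)$ and $\E b_t^4\le3(\E b_t^2)^2$. H\"older's inequality gives $\E|b_t|\ge1/(2\sqrt{3n})$.

Let $\mathcal G_t$ be generated by the whole tree and both paths up to time $t$. Then $Z_t=\xi_t-\tilde\xi_t+\sum_{s\le t}b_s$ is a $(\mathcal G_t)$-martingale. Given $\mathcal G_{t-1}$, the two increments differ with probability at least $|b_t|$. Let $\sigma$ be the first time they differ, and put $\vartheta=\mathbb P(\sigma\le k)$. By the Cauchy--Schwarz inequality,
\[ \vartheta\ge\sum_{t\le k}\E\bigl[|b_t|\,1_{\{\sigma>k\}}\bigr]\ge\frac k{2\sqrt n}\Bigl(\frac1{\sqrt3}-\sqrt\vartheta\Bigr). \]
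As $k\le\sqrt n$, this implies $\vartheta\ge ck/\sqrt n$. At time $\sigma$ the martingale jumps by at least $\frac12$, so Doob's maximal inequality gives $\E|Z_k|^r\ge4^{-r}\vartheta$. Hence
\[ \|\xi_k-\tilde\xi_k\|_{L^r}\ge c\,(k/\sqrt n)^{1/r}-\sqrt{k/n}\ge(c-k^{-1/2})\,(k/\sqrt n)^{1/r}. \]
This proves the assertion if $k\ge4/c^2$. For smaller $k$ use the walk with a single step, for which $\E|\xi_1-\tilde\xi_1|^r\ge\E|b_1|$.
\end{proof}

\section{Quantized trees}\label{sec:quant}
From now on $\varepsilon\coloneqq n^{-1/m}$. Note that the grid $\varepsilon\mathbb Z^m\cap[0,1]^m$ has at least $n$ points. The lower bounds use measures whose optimal quantization is known exactly.

\begin{lemma}[Separated clusters]\label{lem:cluster}
Let $\nu=\sum_{i=1}^n\lambda_i\nu^i$ with $\lambda_i>0$, where the probability measure $\nu^i$ is supported in $B(z_i,h_i)$ and $a\mapsto\int|y-a|^r\nu^i(\dd y)$ has a unique minimizer $a_i$. Suppose that the open balls with centers $z_i$ and radii $R_i>0$ are disjoint, and that
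\begin{equation}\label{eq:cluster}
\lambda_ih_i^r\le\lambda_j(R_j/5)^r\qquad\text{for all }i,j.
\end{equation}
Then $\sum_i\lambda_i\delta_{a_i}$ is the only optimal quantization of $\nu$ with at most $n$ atoms.
\end{lemma}
\begin{proof}
We have $R_i\ge5h_i$, $a_i\in B(z_i,h_i)$ and $c_i\coloneqq\int|y-a_i|^r\nu^i(\dd y)\le h_i^r$. Let $S$ have at most $n$ points, $k_i$ of them in the $i$-th open ball, and consider the cost $\int\dist(y,S)^r\nu^i(\dd y)$.

If $k_i=0$, this cost is at least $(4R_i/5)^r\ge c_i+3(R_i/5)^r$. If $k_i\ge2$, it is at least $0\ge c_i-h_i^r$. Suppose that $k_i=1$, with point $a$. If $|a-z_i|\le3h_i$, then $a$ is a nearest point of $S$ on all of $B(z_i,h_i)$. Otherwise $\dist(\cdot,S)>h_i$ on this ball. In both cases the cost is at least $c_i$, with equality only for $a=a_i$.

There are at least as many indices with $k_i=0$ as with $k_i\ge2$. By~\eqref{eq:cluster}, the total cost exceeds $\sum_i\lambda_ic_i$ unless $S=\{a_1,\dots,a_n\}$. For this set, $a_i$ is the only nearest point on $B(z_i,h_i)$, which determines the weights.
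\end{proof}

\subsection{Orders below two}
For $r<2$, optimal quantization need not preserve the mean, and the bound~\eqref{eq:linear} has the right order.

\begin{proposition}\label{prop:below}
If $1\le r<2$, then $cT\varepsilon\le\mathcal E^{\mathrm{quant}}\le CT\varepsilon$.
\end{proposition}
\begin{proof}
The quantization error on a unit cube is at most $C\varepsilon$, and $D_t$ is Lipschitz. So $\tilde{\mathcal W}_t\le\mathcal W_t+C\varepsilon$. By convexity, \eqref{eq:onestep} holds with $a_t=1/T$ and $b_t=(1+T)^{r-1}(C\varepsilon)^r$. This gives the upper bound.

For the lower bound, choose $n$ points $z_i$ of $\frac12(\varepsilon\mathbb Z^m\cap[0,1]^m)$ and put $h=\varepsilon/20$. Let $P$ be the random walk with increment law
\[ \nu=\frac1n\sum_{i=1}^n\Bigl(\frac23\delta_{z_i}+\frac13\delta_{z_i+h\e_1}\Bigr). \]
Lemma~\ref{lem:cluster} applies with $R_i=\varepsilon/4$ and $a_i=z_i+\alpha h\e_1$, where $\alpha=(1+2^{1/(r-1)})^{-1}$ for $r>1$ and $\alpha=0$ for $r=1$. In both cases $\alpha<\frac13$. The quantized tree is the random walk with increments uniform on the $a_i$. Under every coupling, $\E|\xi_t-\tilde\xi_t|\ge|\E\xi_t-\E\tilde\xi_t|=t(\frac13-\alpha)h$. Sum over $t$.
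\end{proof}

\subsection{The quadratic case}
For $r=2$ the mean of each cell is preserved. The linear term in~\eqref{eq:smooth} then survives only through the variation of $p$ within the cells. This variation is the oscillation of the gradient of a semiconcave potential, so it is large only on a small set. Optimality of the quantization limits the mass that large cells can place on that set. The next lemma balances the two effects.

Its first step is a version of the micro--macro inequalities of \citet{GLP}. Its second step is a variant of an estimate of \citet[Corollary~2.2]{CDM}. We include both arguments.

\begin{lemma}\label{lem:quant}
Let $r=2$, let $D$ be $A$-smooth, let $\mu$ and $\nu$ be supported in unit cubes, and put $W=W(\mu,\nu)$. Let $\hat\nu$ be an optimal quantization of $\nu$ with at most $n$ atoms. Then, for every $\rho_0\in(0,1]$,
\begin{equation}\label{eq:quant}
W(\mu,\hat\nu)^2\le W^2+C\bigl(W\rho_0+(1+W)\,\varepsilon^{m+2}\rho_0^{-m}+\varepsilon^2\bigr).
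\end{equation}
If $\nu$ has a density bounded by $F$, then $W(\mu,\hat\nu)^2\le W^2+CF(1+W)\varepsilon^2$.
\end{lemma}
\begin{proof}
Assume that $\nu$ is supported in $[0,1]^m$, and put $S=\supp\hat\nu$. Choose $(X,Y,\hat Y)$ so that $(X,Y)$ is optimal for $W$ and $(Y,\hat Y)$ is optimal for $w_2(\nu,\hat\nu)$. Optimality of $\hat\nu$ implies
\[ \rho\coloneqq|Y-\hat Y|=\dist(Y,S)\qquad\text{and}\qquad\E[Y\mid\hat Y]=\hat Y. \]
In particular $S\subset[0,1]^m$ and $\rho\le\sqrt m$. The minimal distortion $V_n=\E\rho^2$ is at most $C\varepsilon^2$.

\emph{Step 1: little mass is far from $S$.} We claim that $V_n-V_{n+1}\le C\varepsilon^{m+2}$. Take an optimal quantization at level $n+1$. It has $n+1$ atoms, or else $V_n=V_{n+1}$. More than half of them have mass at most $2/(n+1)$. They lie in the unit cube, so two of these are within distance $C\varepsilon$. Move one onto the other. Since each atom is the mean of its cell, the distortion grows by the mass moved times the squared distance. This proves the claim.

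For $s>0$ let $\nu^s$ be the restriction of $\nu$ to $\{s<\dist(\cdot,S)\le2s\}$. Adding any point $y$ to $S$ lowers the distortion by at least $\frac34s^2\nu^s(B(y,s/2))$. Hence
\begin{equation}\label{eq:micro}
\nu^s\bigl(B(y,s/2)\bigr)\le C\varepsilon^{m+2}s^{-2}\qquad\text{for all }y\in\R^m.
\end{equation}

\emph{Step 2: the gradient of the potential oscillates little on average.} By duality there is a continuous $\psi$ such that the minimum in
\[ \phi(y)=\min_{x\in\supp\mu}\{D(x,y)^2-\psi(x)\},\qquad y\in\R^m, \]
is almost surely attained at $x=X$ when $y=Y$. By~\eqref{eq:smooth}, $u(y)=A|y|^2-\phi(y)$ has a subgradient at every point and is thus convex. With $\partial\phi(y)\coloneqq2Ay-\partial u(y)$ we have $p\coloneqq p(X,Y)\in\partial\phi(Y)$ almost surely. If $x\in\supp\mu$ and $y$ lies in a fixed bounded set, then $D(x,y)\le W+C$. So $u$ is Lipschitz on such a set with constant $C(1+W)$.

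Put $\omega(y,s)=\diam\partial u(B(y,s))$ and $Q=[-\sqrt m,1+\sqrt m]^m$. We claim that
\begin{equation}\label{eq:osc}
\int_Q\omega(y,s)\,\dd y\le C(1+W)\,s\qquad\text{for }0<s\le4\sqrt m.
\end{equation}
Let $\ell=2\sqrt m\,s$ and $\Delta(y)=\sum_{i=1}^m\bigl(u(y+\ell\e_i)+u(y-\ell\e_i)-2u(y)\bigr)$. Subtracting a supporting affine function at $y$ changes neither $\Delta$ nor $\omega$. Afterwards $0\le u\le\Delta(y)$ on the convex hull of the points $y\pm\ell\e_i$, which contains $B(y,2s)$. All subgradients on $B(y,s)$ then have norm at most $\Delta(y)/s$, and so $\omega(y,s)\le2\Delta(y)/s$. The $i$-th term of $\Delta(y)$ equals $f(y+\ell\e_i)-f(y)$, where $f(y)=u(y)-u(y-\ell\e_i)$ is bounded by $C(1+W)\ell$. Its integral over $Q$ is the difference of two integrals of $f$ over slabs of width $\ell$. Thus $\int_Q\Delta\le C(1+W)\ell^2$, and~\eqref{eq:osc} follows.

\emph{Step 3: the linear term.} For $a\in S$ let $\bar p(a)$ be an element of least norm of the compact set $\partial\phi(B(a,\rho_0))$. Since $\E\langle\bar p(\hat Y),\hat Y-Y\rangle=0$, condition~\eqref{eq:smooth} gives
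\[ W(\mu,\hat\nu)^2\le W^2+\E\bigl[\rho\,|p-\bar p(\hat Y)|\bigr]+AV_n. \]
On $\{\rho\le\rho_0\}$ we have $|\bar p(\hat Y)|\le|p|\le2AD(X,Y)$. This event contributes at most $4AW\rho_0$.

Now let $s=2^k\rho_0\le\sqrt m$ with $k\ge0$. On $\{s<\rho\le2s\}$, the vector $\bar p(\hat Y)$ belongs to $\partial\phi(y')$ for some $y'$ with $|y'-Y|\le\rho+\rho_0\le\min\{3s,2\rho\}$. Therefore $|p-\bar p(\hat Y)|\le\omega(Y,3s)+4A\rho$. Summed over $k$, the second term contributes at most $4AV_n$. For the first, note that $\omega(z,3s)\le\omega(y,4s)$ for all $y\in B(z,s/2)$. Averaging over $y$ and using~\eqref{eq:micro} and~\eqref{eq:osc}, we obtain
\begin{equation}\label{eq:scale}
\begin{aligned}
2s\int\omega(z,3s)\,\nu^s(\dd z)&\le Cs^{1-m}\int_Q\omega(y,4s)\,\nu^s\bigl(B(y,s/2)\bigr)\,\dd y\\
&\le C(1+W)\,\varepsilon^{m+2}s^{-m}.
\end{aligned}
\end{equation}
Summing the geometric series proves~\eqref{eq:quant}.

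If $\nu$ has a density bounded by $F$, then $F\ge1$ and $\nu^s(B(y,s/2))\le CFs^m$. The left side of~\eqref{eq:scale} is then also at most $CF(1+W)s^2$. Use this bound for $s\le\varepsilon$ and~\eqref{eq:scale} for $s>\varepsilon$, and let $\rho_0\to0$.
\end{proof}

\begin{theorem}[Quadratic quantized trees]\label{thm:quant}
Let $r=2$, $n\ge2$ and $\gamma=(m+1)/(m+2)$. Then $\mathcal E^{\mathrm{quant}}\approx T^\gamma\varepsilon$.
\end{theorem}
In the example for the lower bound, half of the mass sits on close pairs of points that straddle parallel hyperplanes. Quantization collapses the pairs, so the tree never leaves the hyperplanes, while the pairs of the true process drift apart. The other half of the mass is spread out. It makes every atom of the quantization too valuable to be spent on resolving a pair.

\begin{proof}
For the upper bound we may assume that $\delta\coloneqq T^\gamma\varepsilon\le1$. Take $\rho_0=\delta/T$ in~\eqref{eq:quant}. Then $\varepsilon^2\le\varepsilon^{m+2}\rho_0^{-m}=\delta^2/T$, and so
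\[ \tilde{\mathcal W}_t^2\le\mathcal W_t^2+\frac CT\bigl(\mathcal W_t^2+\delta^2\bigr). \]
Lemma~\ref{lem:recursion} gives $\mathcal E^{\mathrm{quant}}\le C\delta$.

\emph{The example.} For the lower bound put
\[ \tau=\min\{T,\varepsilon^{-1/\gamma}\},\qquad\delta=\tau^\gamma\varepsilon=\min\{1,T^\gamma\varepsilon\},\qquad\ell=\delta/\tau=\tau^{-1/(m+2)}\varepsilon. \]
Then $\delta^{-1}\ell^{1-m}=n\ell^2/\varepsilon^2\le n$. Let $k=\lceil n\ell^2/(2\varepsilon^2)\rceil$, so that $1\le k\le n-1$. We can choose
\begin{align*}
&S_1\subset\tfrac18\bigl((\delta\mathbb Z\times\ell\mathbb Z^{m-1})\cap[0,1]^m\bigr)&&\text{with }k\text{ points},\\
&S_2\subset\tfrac12\e_1+\tfrac18\bigl(\varepsilon\mathbb Z^m\cap[0,1]^m\bigr)&&\text{with }n-k\text{ points}.
\end{align*}
Put $S=S_1\cup S_2$ and $h=\theta\ell$, where $\theta\le1/120$ is a small absolute constant. For $g\in[0,\theta\delta]$ define
\[ \nu_g=\frac1{4k}\sum_{z\in S_1}\bigl(\delta_{z+(g+h)\e_1}+\delta_{z-(g+h)\e_1}\bigr)+\frac1{2(n-k)}\sum_{z\in S_2}\delta_z. \]
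These measures are supported in a unit cube. Fix a smooth function $\chi\colon\R^m\to[0,1]$ of the first coordinate, equal to $0$ where this coordinate is at most $\frac14$ and to $1$ where it is at least $\frac12$. Starting from $g_0=0$ and $\Phi_0=0$, define for every history
\[ \Phi_t=\bigl(\xi_t,\chi(\xi_t)g_{t-1}\bigr)\in\R^{m+1},\qquad g_t=\min\bigl\{\theta\delta,\dist(\Phi_t,S\times\{0\})\bigr\}, \]
and set $P_t(\cdot\mid\xi_{:t-1})=\nu_{g_{t-1}}$.

\emph{The process is non-expanding.} Put $D_t^2=\Sigma_t+(1-t/T)|\Phi_t-\tilde\Phi_t|^2$, with $\Sigma_t$ from~\eqref{eq:markov}. Couple two kernels by using the same point of $S$ and the same sign. Then
\[ |\xi_t-\tilde\xi_t|\le|\Phi_t-\tilde\Phi_t|=|g_{t-1}-\tilde g_{t-1}|\le|\Phi_{t-1}-\tilde\Phi_{t-1}|, \]
which gives~(ii) in Definition~\ref{def:regular}. As a function of the last components $(x,y)$,
\[ D_t^2=\text{const}+\alpha|x-y|^2+\alpha'\bigl(\chi(x)g_{t-1}-\chi(y)\tilde g_{t-1}\bigr)^2,\qquad\alpha,\alpha'\in[0,1]. \]
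The Hessian in $y$ has norm at most $2+C\theta^2$, and $D_t$ is Lipschitz with constant $1+C\theta$. So~(i) holds for small $\theta$, and $P\in\mathcal P_T$.

\emph{The tree stays in $S$.} Apply Lemma~\ref{lem:cluster} to $\nu_0$. On $S_1$ take $\lambda_i=1/(2k)$, $h_i=h$ and $R_i=\ell/16$. On $S_2$ take $\lambda_i=1/(2(n-k))$, $h_i=0$ and $R_i=\varepsilon/16$. Condition~\eqref{eq:cluster} holds because $h\le\ell/80$ and
\[ \frac{h^2}{2k}\le\frac{\theta^2\varepsilon^2}n\le\frac1{2n}\Bigl(\frac\varepsilon{80}\Bigr)^2. \]
So the optimal quantization of $\nu_0$ is unique and has support $S$. By induction, $\tilde g_t=0$ and $\tilde\xi_t\in S$ at all nodes.

\emph{The process moves away from $S$.} We have $g_{t-1}+h\le2\theta\delta\le\delta/16$. At a step that uses $S_1$, it follows that $\dist(\xi_t,S)=g_{t-1}+h$ and $g_t=\min\{\theta\delta,g_{t-1}+h\}$. At a step that uses $S_2$, $g_t=g_{t-1}$. Hence $g_t=\min\{\theta\delta,hN_t\}$, where $N_t$ is binomial with parameters $t$ and $\frac12$. Since $N_{t-1}+1\ge t/2$ with probability at least $\frac12$, and $h\ge\theta\delta/T$, every coupling satisfies
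\[ \E|\xi_t-\tilde\xi_t|\ge\E\dist(\xi_t,S)=\tfrac12\E(g_{t-1}+h)\ge\frac{\theta\delta\,t}{8T}. \]
Summing over $t$ gives $\nd_2(P,\tilde P)\ge\theta\delta T/16$.
\end{proof}

\begin{remark}[Markov chains]\label{rem:markov}
The example carries one real number of memory. For $m\ge2$, repeat it with $1-1/m$ in place of $\gamma$, so that $\delta^{-1}\ell^{1-m}=n$. Take $k=n$, $S_2=\emptyset$ and $\chi=0$, and double the weights on $S_1$. The same proof gives a Markov chain with error at least $c\min\{1,T^{1-1/m}\varepsilon\}$ per stage. So sampling also has the smaller exponent among Markov chains, for $r=2$ and $m\ge4$. For $1<r<2$ this holds for all $m\ge3$, because the example in Proposition~\ref{prop:below} is a random walk.
\end{remark}

Bounded densities remove the loss in the quadratic case.

\begin{corollary}[Bounded densities]\label{cor:density}
Let $r=2$ and $P\in\mathcal P_T$, and let all kernels have densities bounded by $F$. If $FT\varepsilon^2\le1$, then the quantized tree satisfies $\nd_2(P,\tilde P)/T\le C\sqrt{FT}\,n^{-1/m}$.
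\end{corollary}
\begin{proof}
By the second bound in Lemma~\ref{lem:quant}, condition~\eqref{eq:onestep} holds with $a_t=b_t=CF\varepsilon^2$.
\end{proof}

\section{Arbitrary trees}\label{sec:all}
It remains to show that no tree improves on accumulation in $\ell^r$, however its values and probabilities are chosen. In the following example each observation is magnified by a factor of order $T^{1/r}$ with probability of order $1/T$. The tree has to approximate the observation before it is known whether this happens.

\begin{theorem}[Lower bound for all trees]\label{thm:all}
For $T\ge4$ there is $P\in\mathcal P_T$ such that, for all $n\ge1$, every tree with at most $n$ successors per node satisfies
\[ \nd_r(P,\tilde P)\ge\nd_1(P,\tilde P)\ge c\,T\min\{1,T^{1/r}n^{-1/m}\}. \]
\end{theorem}
\begin{proof}
Let $k=\lfloor T/4\rfloor\ge T/7$ and $L=k^{1/r}$. On $(\R^m)^{2k}$ use the norms $\|v\|_1=\frac1T\sum_s|v_s|$ and $\|v\|_2=(\frac1T\sum_s|v_s|^2)^{1/2}$.

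\emph{A bounded magnifying map.} For $u\in\R^m$ let $G(u)\in(\R^m)^{2k}$ consist of the vectors $m^{-1/2}\cos(jLu/k)$ and $m^{-1/2}\sin(jLu/k)$, $j=1,\dots,k$, taken coordinatewise. Then
\[ \|G(u)\|_2\le1,\qquad\|G(u)\|_1\ge\tfrac17,\qquad\|G(u)-G(u')\|_2\le L|u-u'|. \]
Moreover, there is $c_0>0$ such that
\begin{equation}\label{eq:G}
\|G(u)-G(u')\|_1\ge c_0\min\{1,L|u-u'|_\infty\}\qquad\text{for }u,u'\in[0,1]^m.
\end{equation}
Indeed, with $x=L|u-u'|_\infty/(2k)\le\frac12$, the left side is at least $2(T\sqrt m)^{-1}\sum_{j\le k}|\sin jx|$. If $kx\le\pi/2$, the sum is at least $k^2x/\pi$. Otherwise it is at least $\sum_{j\le k}\sin^2jx\ge\frac k2-\frac1{2\sin x}\ge\frac k7$.

\emph{The process.} The first $2k$ stages are independent. For $j\le k$, let $\xi_{2j-1}=U_j$ be uniform on $[0,1]^m$, and let $\xi_{2j}=\zeta_j\e_1$, where $\zeta_j=\pm\frac12$ with probability $1/(2k)$ each and $\zeta_j=0$ otherwise. For an arbitrary history, $U_j$ and $\zeta_j$ stand for $\xi_{2j-1}$ and $\langle\xi_{2j},\e_1\rangle$. Put $\Phi_j=\sum_{i\le j}\zeta_iG(U_i)$. The later kernels are Dirac measures, chosen so that $(\xi_{2k+1},\dots,\xi_{4k})=\Phi_k$ and $\xi_t=0$ for $t>4k$.

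With $\Sigma_t$ from~\eqref{eq:markov}, define
\begin{align*}
D_{2j-1}^r&=\Sigma_{2j-1}+\|\Phi_{j-1}-\tilde\Phi_{j-1}\|_2^r+|U_j-\tilde U_j|^r&&(j\le k),\\
D_{2j}^r&=\Sigma_{2j}+\|\Phi_j-\tilde\Phi_j\|_2^r&&(j\le k),\\
D_t^r&=\Sigma_t+\frac1T\sum_{t<s\le4k}\bigl|(\Phi_k-\tilde\Phi_k)_{s-2k}\bigr|^r&&(t>2k).
\end{align*}
These costs are $4$-smooth by Remark~\ref{rem:examples}, and $d\le TD_T$. For $t\le2k$ couple the kernels by $\xi_t=\tilde\xi_t$. At odd stages this gives $D_t=D_{t-1}$. At even stages, the Euclidean inequality $\frac12(|a+b|^r+|a-b|^r)\le|a|^r+|b|^r$ gives
\[ \E\|\Phi_j-\tilde\Phi_j\|_2^r\le\|\Phi_{j-1}-\tilde\Phi_{j-1}\|_2^r+\frac{L^r}k|U_j-\tilde U_j|^r, \]
and $L^r=k$. At stage $2k+1$ we have $D_t\le D_{t-1}$ by Jensen's inequality, and afterwards $D_t=D_{t-1}$. Thus $P\in\mathcal P_T$.

\emph{The error of a tree.} Fix a tree and a nested coupling, and let $\mathcal G_t$ be generated by both histories up to time $t$. Put $Y=(\tilde\xi_{2k+1},\dots,\tilde\xi_{4k})$ and $Y_t=\E[Y\mid\mathcal G_t]$. Since the coupling is nested, $Y_t$ is a function of $\tilde\xi_{:t}$, and the martingale $Z_t=\E[\Phi_k-Y\mid\mathcal G_t]$ satisfies
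\[ Z_{2j}-Z_{2j-1}=\zeta_jG(U_j)-(Y_{2j}-Y_{2j-1}). \]
Given $\mathcal G_{2j-1}$, the law $Q_v$ of $Y_{2j}-Y_{2j-1}$ depends only on the node $v=\tilde\xi_{:2j-1}$. Let
\[ \delta=\min\bigl\{\tfrac1{28},\tfrac{c_0}{80}\bigr\}\min\{1,L\varepsilon\},\qquad F_j=\bigl\{\|Z_{2j}-Z_{2j-1}\|_1\ge\delta\bigr\}. \]
Write $O(u)$ for the open $\|\cdot\|_1$-ball of radius $\delta$ around $G(u)/2$. It lies in $\{\|\cdot\|_1\ge\delta\}$. If $\mathbb P(F_j\mid\mathcal G_{2j-1})<1/(4k)$, the cases $\zeta_j=0$ and $\zeta_j=\frac12$ show that $u=U_j$ satisfies
\begin{equation}\label{eq:good}
Q_v\bigl(\|\cdot\|_1\ge\delta\bigr)\le\frac5{4k}\qquad\text{and}\qquad Q_v\bigl(O(u)\bigr)\ge\frac1{4k}.
\end{equation}
Let $H_v$ be the set of $u\in[0,1]^m$ that satisfy~\eqref{eq:good}. At most five of the balls $O(u)$, $u\in H_v$, can be pairwise disjoint. Take a maximal disjoint family $O(u_i)$. Each $u\in H_v$ then has $\|G(u)-G(u_i)\|_1<4\delta$ for some $i$. By~\eqref{eq:G}, $H_v$ is covered by five cubes of side $8\delta/(c_0L)\le\varepsilon/10$.

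The node $\tilde\xi_{:2j-2}$ has at most $n$ successors $v$, and the union of their sets $H_v$ has volume at most $5n(\varepsilon/10)^m\le\frac12$. Given $\mathcal G_{2j-2}$, the variable $U_j$ is uniform. Hence $\mathbb P(F_j\mid\mathcal G_{2j-2})\ge1/(8k)$, and at least one of $F_1,\dots,F_k$ occurs with probability at least $1-e^{-1/8}$. On this event $\max_t\|Z_t\|_1\ge\delta/2$. Doob's maximal inequality gives
\[ \frac1T\E d(\xi,\tilde\xi)\ge\E\|\Phi_k-Y\|_1\ge\frac\delta2\bigl(1-e^{-1/8}\bigr), \]
and the theorem follows.
\end{proof}

\begin{remark}
For $r=2$, the random walk with increments uniform on $[0,1]^m$ already gives the lower bound for $\nd_2$. The $t$-th martingale difference of $\sum_s(\xi_s-\tilde\xi_s)$ is $T-t+1$ times a centered uniform variable, minus a variable with at most $n$ conditional values. By orthogonality, $\nd_2^2\ge c\sum_t(T-t+1)^2\varepsilon^2$. So the order in $T$ and $n$ in Corollary~\ref{cor:density} is sharp as well.
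\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:round} and Theorem~\ref{thm:all} determine $\mathcal E^{\mathrm{opt}}$. If $T\beta_m(n)\le1$, Theorem~\ref{thm:random} gives $\mathcal E^{\mathrm{rand}}\le C(T\beta_m(n))^{1/r}$, and otherwise the truncated upper bound is trivial. The lower bounds for $\mathcal E^{\mathrm{rand}}$ are Theorem~\ref{thm:all}, applied to each realization, and Proposition~\ref{prop:low}. Proposition~\ref{prop:below} and Theorem~\ref{thm:quant} determine $\mathcal E^{\mathrm{quant}}$.
\end{proof}

\section{Conclusion}
The size of the local errors does not determine the quality of a scenario tree over a long horizon. It also matters how they accumulate.

For the \emph{random tree} they accumulate in $\ell^r$. Compared with the linear bound~\eqref{eq:linear}, this reduces the branching number by a factor of order $T^{m(1-1/r)}$ when $m>2r$. In these dimensions, plain conditional sampling is worst-case optimal among all trees with the same branching, up to a constant that depends neither on the horizon nor on the accuracy.

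For the \emph{quantized tree} the errors can accumulate linearly if $r<2$, and with the power $(m+1)/(m+2)$ if $r=2$. For $r>1$ and $m\ge3$ there are thus processes on which the random tree is more accurate than the quantized tree with the same branching, by a power of the horizon. These are worst-case statements. The extremal processes for quantization depend on $n$ and have atoms, and for $r=2$ and uniformly bounded densities the quantized tree recovers the optimal order.

Three questions are not settled here: the orders $r>2$, the logarithm for the random tree when $m=2r$, and the exact exponent of the quadratic quantized tree within the class of Markov chains. By Remark~\ref{rem:markov} and Theorem~\ref{thm:quant}, that exponent lies between $1-1/m$ and $1-1/(m+2)$.

\end{document}
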